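# How Many Lags Does a Latent-State Bandit Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian bandits whose hidden Markov state switches at rate $q$, under time-invariant policies that see only the last $L$ action-reward pairs. Let $\ell=\log(1/q)$. With one lag, the best dynamic regret per round is $\exp(-\Theta(\sqrt\ell))$, and adding a probe fingerprint does not change this order. With any fixed $L\ge3$, it is $\exp(-\Theta(\ell/\sqrt{\log\ell}))$. For $K$ arms there is a sharp threshold at
$$L=(\tfrac12+o(1))\log_K\log\log(1/q).$$
Below it, no policy has regret polynomially small in $q$. Above it, the best regret is $q^{1/2+o(1)}$ as long as $L=o(\ell)$. These statements hold on every instance whose optimal arm is unique in each state and varies between states. The policies keep a counter in the low-order digits of the rewards. The lower bounds cover arbitrary measurable uses of those digits.

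## 1 Introduction

In a latent-state bandit, the ranking of the arms depends on a Markov chain that the learner can neither observe nor influence. Jin et al. [1] propose acting on a short summary of the past: the previous action-reward pair, possibly together with a *fingerprint* of rewards from a probe of several arms. For an idealized two-state probing scheme, they bound the regret per round by $O(\sqrt q+\varepsilon_{\rm fp})$, where $\varepsilon_{\rm fp}$ is the error probability of a probe. They leave richer summaries for future work.

As a motivating example, take their four-state instance with mean vectors $(0.4,0.3)$, $(0.4,0.5)$, $(0.6,0.5)$ and $(0.6,0.3)$. A reward from arm 0 cannot separate the first two states, which have different optimal arms. This suggests that one lag must lose a constant amount per round. However, the previous arm was itself chosen from earlier rewards, so it can carry old information. We will see that one lag gives vanishing regret here as $q\to0$, at every fixed noise level.

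The value of a lagged context therefore depends on what the policy writes into it. We ask how much can be written, and how many lags are needed to reach the $\sqrt q$ rate.

### 1.1 Key Challenges

1. **No separate memory.** The policy has no clock and no stored estimates. It can record something only by pulling arms, which costs regret.
2. **Accidental records.** Rewards have many digits, but the policy does not choose them. Noise can imitate any record kept there.
3. **A continuum of contexts.** Classical lower bounds count memory states. A window of real rewards has infinitely many, and our policies exploit this.

### 1.2 Our Contributions

1. **One lag and fingerprints.** We determine the order of the log-regret with one lag and show that a fingerprint does not improve it (Theorem 1).
2. **Rewards as a counter.** We give a three-lag policy with a much faster rate. Its exponent is optimal up to a constant factor for every fixed $L\ge3$ (Theorem 2).
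3. **A triple-logarithmic threshold.** We determine the log-regret for all $L\ge3$ up to a factor polynomial in $L$ (Theorem 3). This locates the threshold for the $\sqrt q$ rate, including its leading constant (Corollary 1).

Our policies use $q$ and the noise level, but not the means or the other transition parameters. The lower bounds apply even to policies that know the instance.

### 1.3 Related Work

*Bandits with bounded recall.* Robbins [2] introduced rules that see the last $L$ rounds of a stationary Bernoulli bandit. Improvements followed in [3, 4, 5]. Geiger, Eloy and Wyart [6] store a confidence level in a periodic pattern of arms. Assuming a conjecture on necklaces, they obtain error doubly exponentially small in $L$ in the limit of no resets. That is the closest construction to ours, and we borrow the use of arm patterns as storage from this line of work. Its error reaches a power of $q$ only for $L$ of order $\log\log(1/q)$. Gaussian rewards allow an exponentially shorter window.

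*Finite-state inference.* Hellman and Cover [7, 8] solved testing and bandit problems for finite automata; see the survey [10]. We use their flow-balance argument and their random walk with sticky endpoints. Square-root exit rates from such endpoints appear in [6, 11]. Cover, Freedman and Hellman [9] found error $\exp(-\Theta(\sqrt{\log N}))$ for a two-state automaton testing two Gaussians from $N$ samples. Theorem 1 is a bandit counterpart of their result. Theorems 2 and 3 are our main results and require an argument that does not count states.

*Windows and partial observability.* Pambukyan and Nersisyan [12] show that the best moving average for tracking a hidden regime has length $\Theta(\log(1/q))$. Their decoder does not write into its window. Kara and Yüksel [13] analyze window policies under filter stability. Kutay, Eryilmaz and Shroff [14] prove lower bounds for controllers with finitely many bits.

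## 2 Setup and Notations

*Latent-state bandit model.* The arms are $0,\dots,K-1$, with addition modulo $K$. The hidden chain $s_t$ is finite and stationary, with transition matrix $I+qQ$. Here $Q$ is a fixed irreducible generator with $\max_s|Q_{ss}|=1$. Rewards are $r_t=\mu_{s_t,a_t}+\eta_t$, with $\mu_{s,a}\in[0,1]$ and independent noise $\eta_t\sim\mathcal N(0,\sigma^2)$, $\sigma>0$. Each state has a unique optimal arm $a_s^*$, and these arms are not all equal.

We rescale so that $\sigma=1$ and the means lie in $[0,D]$. Let $\Delta>0$ be the smallest gap between an optimal and a suboptimal arm.

*Dynamic regret.* A **lag-$L$ policy** consists of an initial window and a measurable, possibly randomized, time-invariant rule that chooses $a_t$ from
$$(a_{t-L},r_{t-L},\dots,a_{t-1},r_{t-1}).$$
Taking the infimum over these policies, define
$$\mathcal R_L(q)=\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\big(\mu_{s_t,a^*_{s_t}}-\mu_{s_t,a_t}\big).$$
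A round with $a_t\ne a^*_{s_t}$ is an *error*. Regret per round and error rate agree up to constant factors.

*Notations.* Throughout, $\ell=\log(1/q)$ and $q$ is sufficiently small. Positive constants $c,C$ may depend on the instance, but not on $q$, $L$ or the policy. For an integer $n\ge2$, put
$$z=\sqrt{\log n},\qquad I_j=\Big[z+\frac{j-1}{n},\,z+\frac jn\Big),\quad j=1,\dots,n.$$
A Gaussian variable $G$ with variance 1 or 2 and mean in $[-D,D]$ has density at least $c/n$ on $[z,z+1]$. Hence, for a constant $C_0$ depending only on $D$,
$$\prod_{j=1}^n\mathbb P(G\in I_j)\ge n^{-C_0n}.\tag{1}$$

## 3 One Lag and a Fingerprint as Context

Consider the rule that repeats arm $a$ until a reward falls below $-\sqrt\ell$ and then moves to $a+1$. It leaves every arm long before the state is likely to switch. It also stays on the best arm at least $e^{\Delta\sqrt\ell}$ times longer than on any other. Thus it tracks the best arm without identifying the state.

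To compare this with probing, define a **fingerprint policy** as a time-invariant rule that sees only $(f,a_{t-1},r_{t-1})$, where $f\in\mathbb R^K$ is the latest fingerprint. It either pulls an arm or probes. As in RP-UCB [1], a probe samples all arms in one round with independent Gaussian noise of fixed variance, overwrites $f$, and sets the lagged pair to a function of the new $f$. A probe costs the average gap of the arms, so it counts as an error.

**Theorem 1 (One lag).** *We have $\mathcal R_1(q)=\exp(-\Theta(\sqrt\ell))$. The best regret per round of a fingerprint policy is also $\exp(-\Theta(\sqrt\ell))$.*

The proof is in Appendices A.1 and B.2. The theorem concerns the features alone. The algorithms of [1] also keep regression statistics, and their probe schedules use a clock.

## 4 Rewards as a Counter

With one lag, a move must be justified by a single extreme reward. It is cheaper to wait for $n$ moderately low rewards in a row, but this requires counting to $n$.

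Say that a reward $r$ has **label $j$** if $-r\in I_j$. We require the $j$-th reward of the run to have label $j$. The count can then be read from the reward itself. To exclude accidental labels, the policy alternates between two arms for exactly as long as the run remains valid.

> **Algorithm 1: Three-lag labelled run**
>
> Start from a window with three equal arms. Below, $b=a+1$, and the last three arms are listed oldest first.
>
> 1. **Arms $(\cdot,a,a)$.** If $r_{t-1}$ has label 1, play $b$ with probability $\sqrt q$. In all other cases play $a$.
> 2. **Arms $(a,a,b)$.** Play $a$.
> 3. **Arms $(a,b,a)$, and $r_{t-3}$ has label $j<n$.** Play $b$ if $r_{t-2}\ge0$ and $r_{t-1}$ has label $j+1$. Otherwise play $a$.
> 4. **Arms $(b,a,b)$, and $r_{t-3}\ge0$.** Play $b$ if $r_{t-2}$ has label $n$. Otherwise play $a$.

No other window can occur. Labelled rewards are negative, so rules 3 and 4 are distinct even when $K=2$.

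**Theorem 2 (Fixed windows).** *For every fixed $L\ge3$,*
$$\mathcal R_L(q)=\exp\Big(-\Theta\Big(\frac{\ell}{\sqrt{\log\ell}}\Big)\Big).$$
*Algorithm 1 attains this rate with $n=\Theta(\ell/\log\ell)$.*

The proof is in Appendices A.2 and B.3.

### 4.1 Intuition

One step of a run has probability about $e^{-z^2/2}/n$ and contributes about $\Delta z$ to the log-likelihood ratio. Runs must succeed more often than the state switches, so $n(z^2/2+\log n)$ can be at most of order $\ell$. The total evidence $n\Delta z$ is then largest at $z\asymp\sqrt{\log n}$, where it has order $\ell/\sqrt{\log\ell}$.

The lower bound shows that the cost of the labels is unavoidable. Different levels of confidence occupy disjoint sets of windows. Most of these sets must have small Gaussian measure, so passing through them in order is unlikely.

## 5 Longer Windows

A longer window can save the outcome of a completed run in its pattern of arms. About $K^L$ patterns are available, and each can serve as a checkpoint from which further runs are attempted. This multiplies the attainable evidence by about $K^L$.

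**Theorem 3 (All windows).** *For every $L\ge3$,*
$$c\,\ell\min\Big\{1,\frac{K^LL^{-7}}{\sqrt{\log\ell}}\Big\}\ \le\ \log\frac1{\mathcal R_L(q)}\ \le\ C\,\ell\min\Big\{1,\frac{K^L\sqrt L}{\sqrt{\log\ell}}\Big\}.\tag{2}$$
*If $K^LL^{-7}/\sqrt{\log\ell}\to\infty$ and $L=o(\ell)$, then $\mathcal R_L(q)=q^{1/2+o(1)}$.*

The proof is in Appendices A.3, B.3 and B.4. Substituting $K^\Lambda=\sqrt{\log\ell}$ gives the threshold.

**Corollary 1 (Lags needed for the square-root rate).** *Let $\Lambda=\frac12\log_K\log\log(1/q)$.*

1. *If $L\le\Lambda-\log_K\Lambda$, then $\mathcal R_L(q)=q^{o(1)}$.*
2. *If $L\ge\Lambda+8\log_K\Lambda$ and $L=o(\ell)$, then $\mathcal R_L(q)=q^{1/2+o(1)}$.*

### 5.1 A Unified View

| Context | Where our policy keeps evidence | Best regret per round |
|---|---|---|
| One lag, with or without a fingerprint | Current arm | $\exp(-\Theta(\sqrt\ell))$ |
| Fixed $L\ge3$ | Reward labels | $\exp(-\Theta(\ell/\sqrt{\log\ell}))$ |
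| $\Lambda+8\log_K\Lambda\le L=o(\ell)$ | Labels and arm patterns | $q^{1/2+o(1)}$ |

The instance affects only the constants. In particular, the last row holds even when every change of optimal arm shifts the mean of the arm being played.

## 6 Conclusion

A lagged context is storage as well as observation. Without a clock, two extra lags are worth asymptotically more than a fingerprint. A triple-logarithmic window is necessary and sufficient for the square-root exponent.

We have not determined the rate for $L=2$, which lies between those of Theorems 1 and 2, or the polynomial factor in (2). The constructions rely on Gaussian tails and extremely small $q$. They establish the limits of the representation and are not intended as practical algorithms.

## A Proofs of the Regret Upper Bounds

**Lemma 1.** *Suppose that with the state frozen at any value, and from any window the policy can produce, the expected number of errors in $t$ rounds is at most $A+Bt$ for all $t$. Then the long-run error rate is at most $qA+B$.*

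*Proof.* Condition on the state path and apply the bound to each sojourn. The expected number of sojourns in $T$ rounds is at most $1+qT$. ∎

In the rest of this appendix the state is frozen, with means $\mu_a$ and optimal arm $a^*$. For $a\ne a^*$ and $x\le0$, the reward density of $a^*$ divided by that of $a$ is
$$\exp\Big((\mu_{a^*}-\mu_a)\Big(x-\frac{\mu_{a^*}+\mu_a}2\Big)\Big)\le e^{\Delta x}.\tag{3}$$

### A.1 One lag

The rule of Section 3 leaves arm $a$ with probability $p_a\ge q^{2/3}$ per pull. By (3), $p_{a^*}/p_a\le e^{-\Delta\sqrt\ell}$. Between two moves out of $a$ there is a move out of $a^*$. The number $N_a$ of pulls of $a$ in $t$ rounds therefore satisfies
$$p_a\,\mathbb EN_a\le1+p_{a^*}t.\tag{4}$$
Lemma 1 bounds the error rate by $K(q^{1/3}+e^{-\Delta\sqrt\ell})$. ∎

### A.2 Three lags

Call round $t$ a *rest round* if $a_t=a_{t-1}$. A rest round on $a$ starts a run that ends at rest on $a+1$ with probability
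$$p_a=\sqrt q\ \mathbb P\big(\mathcal N(\mu_{a+1},1)\ge0\big)^{n-1}\prod_{j=1}^n\mathbb P\big(-\mathcal N(\mu_a,1)\in I_j\big).$$
Every other run returns to rest on $a$. The means are nonnegative, so (1) and (3) give, for $a\ne a^*$,
$$p_a\ge\sqrt q\,2^{-n}n^{-C_0n},\qquad p_{a^*}/p_a\le2^ne^{-\Delta zn}.$$

Inequality (4) holds with $N_a$ counting rest rounds on $a$. A run contains fewer than $2n$ other rounds, so their expected total is at most $2n(1+t\sqrt q)$. By Lemma 1, the error rate is at most
$$4n\sqrt q+K2^n\big(\sqrt q\,n^{C_0n}+e^{-\Delta zn}\big).$$
Take $n=\lfloor\ell/(5C_0\log\ell)\rfloor$. Then $n^{C_0n}\le q^{-1/5}$, $2^n=e^{o(zn)}$ and $zn\asymp\ell/\sqrt{\log\ell}$, which gives the claimed rate. ∎

### A.3 Longer windows

Appendix A.2 proves the left inequality in (2) for bounded $L$. A policy may also ignore part of its window. We can therefore assume $L_0\le L\le\ell$, where $L_0$ is a large constant depending on $K$. We first describe the policy and then encode it in the window.

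**The policy.** At rest on arm $a$, with probability $\sqrt q$ start a *duel* against a uniformly chosen arm $b\ne a$. A duel keeps a counter $x\in\{0,\dots,m\}$, initially 1. It proceeds in *frames* of at most $L$ rounds. Each frame probes all arms and yields the difference $G\sim\mathcal N(\mu_b-\mu_a,2)$ between the probe rewards of $b$ and $a$.

The duel repeats the following trial. Draw a fair sign $\xi$, and check in successive frames whether $\xi G$ lies in $I_1,I_2,\dots,I_n$. Abandon the trial at the first miss. If all checks pass, add $\xi$ to $x$. Arm $a$ wins when $x=0$, and $b$ wins when $x=m$. The policy then rests on the winner.

**The encoding.** Let $k=\lceil\log_KL\rceil+1$. A *digit* is a word of $k$ arms other than $0^k$, so there are $B=K^k-1\ge L$ digits. A frame is the arm sequence
$$\underbrace{1\,0^{2k}\,1}_{\text{marker}}\quad\underbrace{0\,1\cdots(K-1)}_{\text{probe}}\quad(\text{one control digit})\quad(d\text{ counter digits}).$$
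The first three parts form the *header*, of length $H=3k+K+2$. We take $d=\lfloor(L-2H)/k\rfloor$, so a frame and the next header fit in one window.

The counter is written in base $B$, least significant digit first. The control digit records:

- the arms $a$ and $b$;
- the sign of the trial in progress, or that none is in progress;
- one of six instructions: set $x=1$, add $-1$, add $0$, add $1$, stop at $a$, or stop at $b$.

This needs at most $18K^2\le B$ values. A duel opens with one pull of $a+1$ and a frame that sets $x=1$. After a stopping header, the winner is repeated until all arms in the window are equal, which means rest. Since $2L\le K^k\le K^2L$,
$$B^d\ge\tfrac12K^{kd}\ge cK^LL^{-7}.$$
Set $m=\min\{B^d-1,\lceil\log\ell\rceil\}\ge2$.

We check that this is a lag-$L$ policy.

- *Position.* Concatenated digits contain at most $2k-2$ consecutive zeros, so markers cannot occur by accident. If the window contains a complete header, the latest one determines the position. Otherwise the policy is at rest, opening a duel, or repeating the winner. In the last two cases the window is nonconstant and respectively begins or ends with at least $L-H>L/2$ equal arms. These cases are distinguishable, and in the opening case the initial run gives both $a$ and the position.
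- *Control.* While a control digit is written, the previous frame and the current probe are visible. If a trial is in progress, the previous value of $\xi G$ lies in some $I_j$, and this reveals the step $j$. The law of the new control digit is therefore determined by the window. It is sampled one symbol at a time.
- *Counter.* While a counter digit is written, its old value, the instruction and the new lower digits are visible. An increment carries into it exactly when all new lower digits have value $0$. A decrement borrows from it exactly when they all have value $B-1$.

**The regret.** Let $p_\xi=\prod_j\mathbb P(\xi G\in I_j)$. The counter moves as a random walk with odds $p_+:p_-$. The density ratio of $G$ to $-G$ at $y$ is $e^{(\mu_b-\mu_a)y}$. By the gambler's ruin formula, a challenger $a^*$ wins with probability at least $1/m$. An incumbent $a^*$ loses with probability at most $e^{-W}$, where $W=\Delta zn(m-1)$.

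The walk makes at most $m^2$ moves in expectation, because either $x^2$ or $(m-x)^2$ gains at least 1 per move in expectation. By (1), the expected remaining length of a duel, from any stage, is at most $\tau=CLm^2n^{C_0n+1}$.

Let $N$ count the decisions made at rest on a suboptimal arm during $t$ rounds. Duels that install $a^*$ alternate with duels that remove it, so
$$\frac{\sqrt q}{Km}\,\mathbb EN\le1+\sqrt q\,e^{-W}t.$$
Duels occupy at most $\tau(1+t\sqrt q)$ rounds in expectation. Lemma 1 bounds the error rate by $C(\tau\sqrt q+me^{-W})$.

Take $n=\lfloor\gamma\ell/\log\ell\rfloor$ with $1/\log\ell\le\gamma\le1/(5C_0)$, and put $u=m/\sqrt{\log\ell}$. Since $zn\ge\gamma\ell/(2\sqrt{\log\ell})$, the error rate is at most
$$\ell^C\big(q^{1/2-C_0\gamma}+q^{\Delta\gamma u/4}\big).$$
The choice $\gamma=1/(5C_0)$ proves the left inequality in (2). If $K^LL^{-7}/\sqrt{\log\ell}\to\infty$, then $u\to\infty$, and $\gamma=u^{-1/2}$ gives $\mathcal R_L(q)\le q^{1/2-o(1)}$. ∎

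## B Proofs of the Regret Lower Bounds

### B.1 Reduction to two frozen states

By irreducibility, we can name two states 0 and 1 so that $Q_{01}>0$ and $a_0^*\ne a_1^*$. Fix a policy, and let $p$ be its mean error probability over $T$ rounds. Place the time origin uniformly among these rounds. Shifting it by $j$ changes any probability by at most $j/T$. At fixed $q$ and $L$, these corrections vanish as $T\to\infty$ in all the finite or geometrically weighted sums below, and we omit them.

Let $\rho$ be the law of the context after the origin round, given that this round has state 0. Let $\alpha_s(j)$ be the error probability of the $j$-th decision when the policy starts from $\rho$ and the state is frozen at $s$. Then
$$p\ge c(1-q)^j\alpha_0(j)\quad(j\ge1),\qquad p\ge cq\sum_{j\ge1}(1-q)^j\alpha_1(j).\tag{5}$$
The first bound considers $j$ further rounds in state 0. The second sums over the disjoint events that the current round is the $j$-th of a sojourn in state 1 entered from state 0. The first decision has the same law in both states, so $\alpha_0(1)+\alpha_1(1)\ge1$. Hence $p\ge cq$.

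Put $\varepsilon=1-(1-q)^{2L}\in[q,2Lq]$. Since $\varepsilon\sum_{i\ge1}(1-q)^{iL}\le2$, (5) gives
$$\varepsilon+\sum_{i\ge1}\varepsilon(1-\varepsilon)^i\big(\alpha_0(iL)+\alpha_1(iL)\big)\le CLp.$$

Now observe the frozen process every $L$ rounds. At each such step, send it with probability $\varepsilon$ to an extra point $\partial$, from which it restarts with context law $\rho$. Its stationary law $\nu_s$ puts mass $\varepsilon$ on $\partial$ and weight $\varepsilon(1-\varepsilon)^i$ on the law at round $iL$. Testing whether the arm of that round is $a_0^*$ shows that
$$\omega:=\int\min(d\nu_0,d\nu_1)\le CLp.\tag{6}$$
It remains to bound the overlap $\omega$ from below.

### B.2 One lag and fingerprints

Lag-1 policies are fingerprint policies that never probe, so it suffices to treat the latter. Take $L=1$ and record decisions. The resulting chain has the points $\partial$, $\mathsf P$ ("probe") and $(f,a)$ ("play $a$ while holding $f$").

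Condition every reward to lie in $[-C\sqrt\ell,C\sqrt\ell]$. For large $C$ this changes each transition by at most $q^3$ in total variation. It therefore changes each stationary law by at most $q^3/\varepsilon\le q^2$. The two modified kernels are within a factor $\Gamma=e^{O(\sqrt\ell)}$ of each other.

For fixed $f$, the chain moves among $K$ points until it hits $\partial$ or $\mathsf P$. By the matrix-tree theorem [16], its expected visit counts and exit probabilities are ratios of polynomials in the off-diagonal transition probabilities, exits included. These polynomials have nonnegative coefficients and degree at most $K$. The visit counts and exit probabilities thus differ between the two states by a factor at most $\Gamma^{2K}$.

Consequently, the transition probabilities $t_s$ of the chain watched on $\{\partial,\mathsf P\}$ differ by a factor at most $\Gamma^{2K+1}$. We have
$$\nu_s(\partial)=\varepsilon,\qquad \nu_s(\mathsf P)=\varepsilon\,t_s(\partial,\mathsf P)/t_s(\mathsf P,\partial).$$
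The rest of $\nu_s$ is obtained by multiplying these two masses by entry laws and visit counts. The modified stationary laws therefore differ by a factor at most $\Gamma^{6K+3}$. Hence $\omega\ge\Gamma^{-6K-3}-2q^2$, and (6) completes the proof of Theorem 1. ∎

### B.3 General windows

Consider Markov kernels $M_0,M_1$ on a space $X$. Suppose that a function $\lambda$, a measure $\zeta$ and a number $v\ge3$ satisfy
$$M_1(x,dy)=e^{\lambda(y)}M_0(x,dy),\qquad M_s(x,\cdot)\le\zeta,\qquad\int e^{t(|\lambda|+1)}d\zeta\le e^{vt^2}\quad(t\ge1).\tag{7}$$
The mass $\zeta(X)\le e^v$ will replace the number of memory states.

The next lemma limits the evidence that can accumulate in a set of small mass. Its proof uses an exponential weight in the manner of Agmon [15].

**Lemma 2 (Evidence in a small set).** *Assume (7) and $\zeta(U)\le1/8$. Let $T_s(x,\cdot)$ be the law of the first point outside $U$ visited at a time $\ge1$, starting from $x$. If $\theta\ge1$ and $\kappa\ge320e^{7v\theta^2}$, then for all $x$ and all measurable $V$,*
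$$T_1(x,V)\le e^\kappa T_0(x,V)+5e^{-\theta\kappa/2}.$$
*The same holds with 0 and 1 exchanged.*

*Proof.* Let $g_s$ be the expected occupation measure from time 1 up to and including the exit time. It has mass at most $8/7$, and its restriction to $U^c$ is $T_s(x,\cdot)$. The measures $g_0,g_1$ are equivalent. Fix a finite version of $h=\log(dg_1/dg_0)$, and write $\psi=|\lambda|+1$.

*Step 1: $h$ rarely rises by more than $\psi$.* Adjoin a separate copy $*$ of the starting point, with $h(*)=0$, and define
$$J_s(dx',dy)=(\delta_*+g_s|_U)(dx')\,M_s(x',dy).$$
The second marginal of $J_s$ is $g_s$, and $dJ_1/dJ_0=e^{h(x')+\lambda(y)}$. Outside the event $E=\{h(y)\le h(x')+\psi(y)\}$, this density is at most $e^{h(y)-1}$. For bounded $F\ge0$ we get $\int_{E^c}F(y)\,dJ_1\le e^{-1}\int F\,dg_1$, and so
$$\int F\,dg_1\le2\int_EF(y)\,dJ_1.\tag{8}$$

*Step 2: most levels of $h$ have little mass.* Let $w=5v\theta$. Call $t\in\mathbb R$ *crowded* if $\zeta(|h-t|\le w)>e^{-\theta w}/16$. By Fubini's theorem, the crowded levels have Lebesgue measure at most
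$$32w\,\zeta(X)e^{\theta w}\le160e^{7v\theta^2}\le\kappa/2.$$
Define
$$\varphi(u)=\theta\cdot\mathrm{Leb}\{t\in[0,\kappa]:\ t\le u,\ t\text{ not crowded}\}.$$
This function is bounded, nondecreasing and $\theta$-Lipschitz. It satisfies $\varphi(0)=0$ and $\varphi(\kappa)\ge\theta\kappa/2$.

*Step 3: increases of $\varphi$ are rare.* For $u\in\mathbb R$, let
$$Y_u=\{y:\ h(y)\le u+\psi(y),\ \varphi(h(y))>\varphi(u)\}.$$
We claim that
$$\int_{Y_u}e^{\varphi(h(y))-\varphi(u)}\,\zeta(dy)\le\tfrac18.\tag{9}$$
The integrand is at most $e^{\theta\psi}$. The part with $\psi>w$ contributes at most
$$e^{-\theta w}\int e^{2\theta\psi}d\zeta\le e^{-v\theta^2}\le\tfrac1{16}.$$
On the remaining part, $h\in(u,u+w]$. If that part is nonempty, then $[u,u+w]$ contains a level $t$ that is not crowded. The part then lies in $\{|h-t|\le w\}$ and also contributes at most $1/16$. This proves (9).

*Step 4: an exponential moment.* Write $A(V)=\int_Ve^{\varphi(h)}dg_1$, which is finite. Apply (8) with $F=e^{\varphi(h)}\mathbf 1_V$, and split according to whether $\varphi(h(y))>\varphi(h(x'))$. By (9),
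$$A(V)\le2\Big(\sup_{x'}M_1(x',V)+\tfrac18\Big)\big(1+A(U)\big).$$
Taking $V=U$ gives $A(U)\le1$. Taking $V=X$ then gives $A(X)\le5$. Thus $g_1(h>\kappa)\le5e^{-\theta\kappa/2}$, while $g_1\le e^\kappa g_0$ on $\{h\le\kappa\}$. This proves the first claim. The second follows because (7) is symmetric in 0 and 1. ∎

We now apply the Hellman–Cover flow argument [7] to the chain watched outside a small set.

**Lemma 3 (Overlap).** *Assume (7) with $v\le(\log\ell)/10$. Suppose that $M_s(x,\{\partial\})=\varepsilon\ge q$ for all $x$ and $s$. Then the overlap $\omega$ of the stationary laws satisfies*
$$\log(1/\omega)\le C\,\zeta(X)\,\ell\sqrt{v/\log\ell}.$$

*Proof.* Take $\theta=\sqrt{\log\ell/(10v)}\ge1$ and $\kappa=6\ell/\theta$. For small $q$ we have $\kappa\ge320\ell^{0.7}$, so Lemma 2 applies with additive term $5q^3$.

Both stationary laws are geometric mixtures of laws started from $\partial$, so they are equivalent. Now let $h=\log(d\nu_1/d\nu_0)$ and $W=\log(1/(2\omega))$. The common atom at $\partial$ gives $h(\partial)=0$ and $W\le\ell$.

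Suppose for contradiction that $W>\lceil8\zeta(X)\rceil(2\kappa+1)$. Then some interval $(u,u']\subseteq(0,W]$ of length $2\kappa+1$ has $\zeta(U)\le1/8$, where $U=\{u<h\le u'\}$. Put $V_-=\{h\le u\}$ and $V_+=\{h>u'\}$.

The restriction of $\nu_s$ to $U^c$ is invariant for $T_s$, so the flows in the two directions agree:
$$\Phi_s:=\int_{V_-}T_s(x,V_+)\,d\nu_s=\int_{V_+}T_s(x,V_-)\,d\nu_s.$$
Applying Lemma 2 to the first expression and then to the second gives
$$\Phi_1\le e^{\kappa+u}\Phi_0+5q^3,\qquad\Phi_0\le e^{\kappa-u'}\Phi_1+5q^3.$$
Since $\kappa+u\le W\le\ell$, it follows that $\Phi_1\le\Phi_1/e+10q^2$. Hence $\Phi_1\le20q^2$.

On the other hand, $\nu_1(h\le W)\le e^W\omega=1/2$, so $\nu_1(V_+)\ge1/2$. Since $\partial\in V_-$, we have $\Phi_1\ge\varepsilon/2\ge q/2$. This is a contradiction for $q<1/40$. ∎

**Proof of the right inequality in (2).** Let $X$ consist of all windows together with $\partial$. Let $M_s$ be the restarted $L$-step kernels of Appendix B.1. For a window $y$, let $G_s(y)$ be the product of the Gaussian densities of its rewards, given its arms, in state $s$.

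Off $\partial$, the density of $M_s(x,\cdot)$ is $G_s(y)$ times a factor in $[0,1]$. This factor is built from the policy's action probabilities and does not depend on $s$. We can therefore take
$$\lambda=\log(G_1/G_0),\qquad\lambda(\partial)=0,\qquad\zeta=\delta_\partial+(G_0+G_1)\,dy,$$
where $dy$ is counting measure on arms times Lebesgue measure on rewards. Then $\zeta(X)=2K^L+1$.

For a fixed arm sequence, $\lambda$ is Gaussian under either state, with variance at most $LD^2$ and mean at most $LD^2/2$ in absolute value. Hence (7) holds with $v=CL$.

If $v\le(\log\ell)/10$, Lemma 3 and (6) give
$$\log(1/p)\le CK^L\ell\sqrt{L/\log\ell}.$$
The bound $p\ge cq$ covers larger $v$ and supplies the other term of the minimum. This proves (2) and, with Appendix A.2, Theorem 2. ∎

### B.4 The square-root barrier

We show that for $L\le\ell$,
$$p\ge\sqrt q\,e^{-C\sqrt{L\ell}}.\tag{10}$$
We may assume $p\le\sqrt q$. Put $a=a_0^*$. The *virtual window* at time $t$ has every arm equal to $a$ and rewards $\mu_{s_{t-i},a}+\eta_{t-i}$ for $1\le i\le L$. It equals the real window whenever the last $L$ arms were $a$. Let $E_t$ be the event that the policy, using its time-$t$ randomness, would leave $a$ on the virtual window.

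If rounds $t-L,\dots,t$ have state 0 and $E_t$ occurs, one of these rounds is an error. So $E_t$ has probability at most $CLp$ when the virtual window is drawn entirely from state 0.

Now draw the virtual window from any sequence of states in $\{0,1\}$. Its log-likelihood ratio against the all-zero sequence is Gaussian, with mean at most $LD^2/2$ and variance at most $LD^2$. It exceeds $C\sqrt{L\ell}$ with probability at most $q$. Given any such sequence, $E_t$ therefore has probability at most $CLp\,e^{C\sqrt{L\ell}}+q$. Since $p\ge cq$, this is at most
$$\beta:=e^{C'\sqrt{L\ell}}p$$
for a suitable constant $C'$. In particular, $\beta\ge q$.

For $1\le j\le1/(4\beta)$, consider the event that the current round ends a sequence of $L$ rounds in state 0 followed by $j$ rounds in state 1. These events are disjoint, and each has probability at least $cq$. Given one of them, the first $L$ arms all equal $a$ except with probability $CLp\le1/4$. No $E_t$ occurs in the next $j$ rounds except with probability $j\beta\le1/4$. When both hold, the policy plays $a$ in the current round, which is an error. Thus
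$$p\ge cq\,\lfloor1/(4\beta)\rfloor.$$
Either $\beta>1/4$ or $p\beta\ge cq$, and each case implies (10).

For $L=o(\ell)$, (10) gives $\mathcal R_L(q)\ge q^{1/2+o(1)}$. Together with Appendix A.3, this completes the proof of Theorem 3. ∎
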